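# Spurious Maxima of Goodness of Fit: The Width Threshold for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the width of a goodness-of-fit encoder with Gaussian features can fall below its batch size. Palmer et al. showed that if the $m\times k$ feature matrix of a minibatch has full row rank, which requires $k\ge m$, then every critical point of the Shapiro–Wilk objective in the last layer has the optimal value 1. We take i.i.d. Gaussian features, a fixed minibatch, and either the Shapiro–Francia statistic or the Shapiro–Wilk statistic with Royston's coefficients. If $k$ is at least a fixed fraction of $m$ and $r=m-1-k\ge1$, we prove that the worst local maximum falls short of 1 by an amount whose exact order in probability is
$$\log^{-2}\Big(2+\frac{m}{r\log m}\Big).$$
In this range, all local maxima are therefore asymptotically optimal if and only if $m-k=o(m/\log m)$. Already at $k=m-2$, some strict local maximum has p-value at most $\exp(-cm/\log^2m)$ with high probability.

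## 1 Introduction

Generative autoencoders regularize their codes toward a tractable distribution. The Goodness-of-Fit Autoencoder (GoFAE) of Palmer et al. (2023) does this by maximizing a normality test statistic on one-dimensional projections of each minibatch. Its best reported results on CelebA use the correlation statistics of Shapiro & Wilk (1965) and Shapiro & Francia (1972). These statistics sort their input, so the objective is neither concave nor smooth.

Theorem 3 of Palmer et al. supports optimizing them by gradient methods. If the features $V\in\mathbb R^{m\times k}$ entering the last layer have full row rank, the gradient vanishes only where the statistic equals 1. This hypothesis caps the batch size $m$ at the width $k$, although tests gain power from larger batches. We ask how much of the conclusion survives when $k<m$.

Two lines of work come close to this question. Tanguy et al. (2023) describe the cells on which sorted quadratic losses are smooth and characterize critical points by fixed-point equations. In their setting all sample points move freely. In projection pursuit, Diaconis & Freedman (1984), Bickel et al. (2018) and Montanari & Zhou (2022) study which distributions arise as projections of a Gaussian cloud, and Huang et al. (2026) study which ones algorithms can find. The Wasserstein radius found by Montanari & Zhou implies that, in the proportional regime, our statistic is at least $1-k/m-o(1)$ *everywhere*. This is the best earlier bound we know for its local maxima, and it is vacuous as $k/m\to1$. We know of no earlier lower bound on their shortfall of the order proved here.

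**Our Contributions:** We give matching bounds for a fixed minibatch of i.i.d. Gaussian features. They hold for *regular* coefficients, a class containing those of Shapiro–Francia and the Shapiro–Wilk coefficients of Royston (1992) used in standard software. All proofs are in the appendix.

- For arbitrary features, we observe that width $m-2$ already lets any tie-free sample be a strict local maximum (Sec. 2).
- For Gaussian features, we bound the shortfall of every local maximum. The bound tends to zero when $m-k=o(m/\log m)$ (Sec. 3).
- For Gaussian features with $k$ at least a fixed fraction of $m$, we construct strict local maxima that attain this bound up to a constant. This identifies all widths at which the local maxima are asymptotically optimal (Sec. 4).

## 2 Preliminaries for Correlation Objectives

**Background.** Let $H=\{y\in\mathbb R^m:\sum_iy_i=0\}$, of dimension $n=m-1$. Fix a unit vector $a\in H$ of *scores* $a_1<\dots<a_m$, and let $\mathcal A$ be the set of its coordinate permutations. For nonzero $y\in H$ the correlation statistic is
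$$T(y)=\frac{(\sum_ia_iy_{(i)})^2}{\|y\|^2}=\frac{(\max_{A\in\mathcal A}\langle A,y\rangle)^2}{\|y\|^2}.$$
A general sample is centered first.

The GoFAE objective is $T(V\theta)$, where $\theta$ is the last weight matrix applied to a fixed unit vector. This map from weights to $\theta$ is a submersion onto $\mathbb R^k$, or onto the unit sphere under GoFAE's Stiefel constraint. In either case it suffices to study $T$ on the span $L\subset H$ of the centered columns of $V$. Let $M$ be the orthogonal complement of $L$ in $H$, and write $P_L,P_M$ for the projections. The *deficit* is
$$\Delta=\max\{1-T(y):\ y\text{ is a local maximum of }T\text{ on }L\setminus\{0\}\}.$$

**Critical Points.** Say that $x$ is *ordered like* $A$ if $A_i<A_j$ implies $x_i\le x_j$, and *strictly* so if it implies $x_i<x_j$. Part (a) below is the analogue for $T$ of the cell analysis of Tanguy et al. Part (b) is essentially Theorem 3 of Palmer et al.

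**Proposition 1.** *(a) Let $V$ have distinct rows. For $y\in L\setminus\{0\}$ the following are equivalent:*

1. *$y$ is a local maximum of $T|_L$;*
2. *$T|_L$ is differentiable at $y$ with zero gradient;*
3. *$y$ is a positive multiple of $P_LA$ for some $A\in\mathcal A$, and $P_LA$ is strictly ordered like $A$.*

*Such a maximum is strict up to scaling, and $1-T(y)=\|P_MA\|^2$.*

*(b) If $L=H$, then $\Delta=0$. This holds for almost every $V$ when $k\ge m-1$.*

*(c) If $1\le k\le m-2$, every $y\in H$ with distinct coordinates is a local maximum for some $V$ of full column rank.*

By (c), a guarantee below width $m-1$ needs an assumption on the features. From now on $V$ has i.i.d. $\mathcal N(0,1)$ entries. For $k\le m-2$, the space $M$ is then a uniformly random subspace of $H$ of dimension $r=n-k$. We put
$$\ell=\log\Big(2+\frac m{r\log m}\Big).$$

**Regular Scores.** Let $z_i=\Phi^{-1}(i/(m+1))$. A sequence of score vectors is *regular* if $a_i=-a_{m+1-i}$ and, for all large $m$:

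- **(S1)** $\|a-z/\sqrt m\|\le Cm^{-1/5}$ and $\sqrt m\,|a_i|\le C(1+|z_i|)$.
- **(S2)** $a_{i+1}-a_i\ge cm^{-3/2}$ for all $i$. For each $\tau>0$, $a_{i+1}-a_i\le C_\tau m^{-3/2}$ when $\tau m\le i\le(1-\tau)m$.

Appendix B verifies this for the Shapiro–Francia scores and for Royston's formula. We have not verified it for the exact generalized least squares coefficients that Royston's formula approximates. Constants below may depend on the regularity constants.

## 3 A Guarantee Below Full Rank: Gaps as Barriers

At a local maximum write $P_MA=\rho v$ with $\|v\|=1$, and list the rows in increasing order of $A$. Since $A-\rho v$ increases, $v$ can fall freely along the list but can rise only in steps of order $m^{-3/2}/\rho$ in the bulk. A wider gap among the coordinates of $v$ can be crossed only downward. If the gap is near zero, this makes $\rho=\langle A,v\rangle$ negative, which is impossible. So gaps in the vectors of $M$ limit the deficit.

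**Theorem 2.** *For regular scores and Gaussian features there is a constant $C$ such that $\mathbb P(\Delta\le C/\ell^2)\to1$ as $m\to\infty$, uniformly in $1\le k\le m-2$.*

For $r=1$, the logarithm reflects the classical fact that the largest uniform spacing is about $\log m$ times the average one. Larger subspaces contain vectors with smaller gaps. At $r\asymp m/\log m$ the barrier disappears.

## 4 Constructing Spurious Maxima: From Gaps to Ramps

Our main result shows that, up to constants, gaps are the only obstruction.

**Theorem 3.** *Take regular scores and Gaussian features. For all $\alpha,\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $m$ and all $\alpha m\le k\le m-2$,*
$$\mathbb P(\Delta\ge c/\ell^2)\ge1-\varepsilon .$$
*For $k=m-2$, a fixed $c$ makes the probability tend to 1.*

We start from a vector $v$ whose central gaps are at most of order $\ell$ times the average. We list its rows along several rising ramps, with the upper tail first and the lower tail last. This gives $A\in\mathcal A$ with $\rho=\langle A,v\rangle\asymp1/\ell$ and $A-\rho v$ ordered like $A$.

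Such a candidate yields a local maximum if $v\in M$ and $A-\rho v$ is very nearly in $L$. A second moment argument finds one. Montanari & Zhou (2022) also use a second moment over directions. Here we must in addition resolve individual spacings, and the weight of a pair of candidates is nearly singular, because each $v$ must be almost orthogonal to the other candidate's $A-\rho v$.

**Corollary 4.** *Take regular scores and Gaussian features.*

*(a) For any sequence $k=k(m)\ge1$, $\Delta\to0$ in probability if and only if $\min\{k,\ (m-k)_+\log m\}=o(m)$.*

*(b) The local maximum in Theorem 3 has p-value at most $\exp(-c'm/\ell^2)$ under the test $T$, where $c'=c'(\alpha,\varepsilon)>0$.*

## 5 Conclusion

For Gaussian features and regular scores, the full rank guarantee survives approximately when the width drops by $o(m/\log m)$. Beyond that it fails until $k=o(m)$, where every projection is nearly Gaussian anyway. These statements concern one minibatch and one projection direction. We do not claim that stochastic training is trapped by the maxima we construct.

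## A Proofs

### A.1 Proof of Proposition 1

(a) Take $\|y\|=1$, and let $S(y)=\max_A\langle A,y\rangle>0$. Under either 1 or 2, every maximizer $A$ has $P_LA=S(y)y$, because $\langle A,\cdot\rangle$ touches $S$ from below at $y$ on the unit sphere of $L$. A tie $y_i=y_j$ would give two maximizers differing by a nonzero multiple of $e_i-e_j$. But $P_L(e_i-e_j)\ne0$, since the rows are distinct. So there are no ties, and 3 holds.

Under 3, $T(x)=\langle P_LA,x\rangle^2/\|x\|^2$ for $x\in L$ near $y$. This gives 1, 2, strictness and the value.

(b) Here $P_M=0$.

(c) Let $\|y\|=1$, let $A$ be its maximizer, and put $w=A-\langle A,y\rangle y$. Choose a $k$-dimensional $L$ with $y\in L\subset H\cap w^\perp$, and let the columns of $V$ be a basis of $L$. The rows are distinct and $P_LA=\langle A,y\rangle y$. ∎

### A.2 Proof of Theorem 2

Fix a small $\tau>0$ and put $x=\frac12\log(m/(r\log m))$. We may assume that $x$ exceeds a large constant, since otherwise $\Delta\le1$ suffices. Then $r=o(m)$ and $\ell\le3x$.

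Realize $M$ as the centered column space of a Gaussian $m\times r$ matrix $G$. With probability $1-o(1)$, $\|G\|_{\rm op}\le2\sqrt m$, and the empirical distribution function of $G\theta$ is within $o(1)$ of $\Phi$ for all unit $\theta$. The second claim is the Vapnik–Chervonenkis theorem for half-spaces.

*Every direction has a gap.* Take at least $\tau m/x$ disjoint intervals of length $x/m$ in $[-\tau,\tau]$. For fixed $\theta$, each misses all coordinates of $G\theta$ with probability at least $(1-x/(2m))^m\ge e^{-x}$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). So all the intervals are occupied with probability at most
$$\exp(-\tau me^{-x}/x)=\exp(-\tau(e^x/x)\,r\log m)\le m^{-5r}.$$
Take a union bound over an $m^{-3}$-net of size at most $m^{4r}$. With probability $1-o(1)$, every $G\theta$ misses an interval of length $x/(2m)$ in $[-\tau,\tau]$.

*The gap limits the deficit.* At a local maximum, relabel the rows so that $A=a$. Write $P_Ma=\rho v$, where $v$ is the centered and normalized version of some $g=G\theta$ with $\|\theta\|=1$. Suppose that $\rho\ge4C_\tau/x$. Since $a-\rho v$ is strictly increasing, (S2) gives $g_{i+1}-g_i<x/(2m)$ for $\tau m\le i\le(1-\tau)m$.

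In this range $g_i$ therefore lies above the gap up to some index $i_0$, and below it afterward. Counting the coordinates above the gap gives $|i_0-m/2|\le4\tau m$. At most $\tau m$ coordinates have $|g_i|\le\tau$. Hence $a_ig_i\le0$ outside a set $I$ of at most $8\tau m$ indices. At least $m/2$ indices outside $I$ have both $\sqrt m|a_i|\ge0.1$ and $|g_i|\ge0.1$. Therefore
$$\langle a,g\rangle\le-\frac{\sqrt m}{200}+2\sqrt m\Big(\sum_{i\in I}a_i^2\Big)^{1/2},$$
which is negative by (S1) if $\tau$ is small. This contradicts $\langle a,v\rangle=\rho>0$. So $\Delta\le(4C_\tau/x)^2$. ∎

### A.3 Proof of Theorem 3

**Conventions.** We choose small parameters $\delta,b,\kappa,\kappa_0,\eta$ and then a large $K_0$, in this order. Each depends on $\alpha$, $\varepsilon$ and its predecessors. Then $m\to\infty$. Unlabelled constants $c,C$ depend only on $\alpha$ and the scores. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all the parameters and are uniform in $k$. Let $K$ be the least even integer above $K_0\ell$, so that $K=O(\log m)$. Write $x^\circ$ for $x$ centered and scaled to unit length.

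A coordinate $t$ of a uniform unit vector in $\mathbb R^j$ has density $\gamma_j(1-t^2)^{(j-3)/2}$, where
$$\gamma_j=\frac{\Gamma(j/2)}{\sqrt\pi\,\Gamma((j-1)/2)}\sim\sqrt{\frac j{2\pi}},\qquad\text{and}\qquad\mathbb P(\sqrt{1-t^2}\le y)\le y^{j-1}.\tag{1}$$
We also use the increasing function $\gamma_j$ for real $j>1$.

For a uniform permutation $\pi$, Carlen et al. (2006) prove that $\mathbb E\prod_if_i(\pi(i))\le\prod_i(\frac1m\sum_jf_i(j)^2)^{1/2}$. Suppose that $\frac1m\sum_je^{t\sqrt my_j}\le e^{L_y^2t^2/2}$ for all real $t$. Then for every $x$ and $\beta$,
$$\mathbb E\exp\Big(\beta\sum_ix_iy_{\pi(i)}\Big)\le\exp(L_y^2\beta^2\|x\|^2/m).\tag{2}$$
By (S1) we may take $L_a\le C$. If $y\in H$ has entries $O(\log m/\sqrt m)$, we may take $L_y=O(\log m)$.

Call $g\in\mathbb R^m$ *typical* if $\max_i|g_i|\le\log m$ and its empirical distribution function is within $m^{-0.45}$ of $\Phi$. The vector $z$ is typical, and so is a standard Gaussian vector with probability $1-o(1)$. If $g,\tilde g$ are typical and ordered alike, integrating the difference of their distribution functions gives $\|g-\tilde g\|^2/m\le8m^{-0.45}\log^2m$. Hence
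$$\|g-\tilde g\|/\sqrt m\le m^{-1/5},\qquad\|g^\circ-\tilde g^\circ\|\le m^{-1/5}.\tag{3}$$

#### Step 1: Samples without gaps

Cut $\mathbb R$ into $N=\lfloor m/K\rfloor$ intervals of equal Gaussian measure, called *bins*. Let $\mathcal E$ be the set of typical $g$ that put between $K/2$ and $2K$ coordinates in every bin.

**Lemma 5.** *For standard Gaussian $g$, $\mathbb P(\mathcal E)\ge\frac13\exp(-\min\{m,r\log m\}/400)$. If $r\le m^{0.99}$, then $\mathbb P(\mathcal E)\to1$.*

*Proof.* Let the *excess* be the sum of the distances from the bin counts to $[K/2,2K]$. By Chernoff's bound its mean is at most $me^{-cK}$. This tends to zero if $r\le m^{0.99}$ and $K_0$ is large, which proves the second claim.

In general, the excess is at most $d_0=2me^{-cK}$ with probability at least $1/2$. While it is positive, move a point from a fullest bin to an emptiest one. Each move lowers the excess and does not lower the multinomial probability of the count vector. At most $\binom{N+\lfloor d_0\rfloor}{\lfloor d_0\rfloor}^2\le e^{CKd_0}$ starting vectors lead to the same final one. So the excess is zero with probability at least $\frac12\exp(-me^{-cK/2})$. For large $K_0$, the definition of $\ell$ gives $me^{-cK/2}\le\min\{m,r\log m\}/400$.

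Given zero excess, the counts are exchangeable and at most $2K$. By the inequality of Hoeffding (1963) for sampling without replacement, all their partial sums are within $m^{0.54}$ of their means with probability $1-o(1)$. The at most $4K$ points in the two extreme bins lie in $[-\log m,\log m]$ with probability $1-o(1)$. So $g$ is typical with conditional probability $1-o(1)$. ∎

#### Step 2: Ramps

**Lemma 6.** *To each $g\in\mathcal E$ one can assign a family of bins, called blocks, and to each $\sigma\in\mathbb R^m$ a vector $A=A(g,\sigma)\in\mathcal A$, equivariantly under row permutations (ties are ignored). With $v=g^\circ$, $B=\sigma^\circ$ and $\rho=\langle A,v\rangle$, the following hold.*

*(a) $c_1/K\le\rho\le2c_1/K$, and $A/2-\rho v$ is ordered like $A$. Here $c_1\in(0,1)$ depends on $\eta$ but not on $K_0$.*

*(b) The blocks have length $O(K/m)$ and contain all but $\eta m$ rows. Permuting $\sigma$ within a block permutes $A$ in the same way.*

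*(c) For standard Gaussian $\sigma$, $\|A-B\|\le\eta$ with probability $1-o(1)$, uniformly in $g$.*

*Proof.* Take integers $J\le K/2$ and $j$. The top $j$ bins form the upper tail, the bottom $j$ bins form the lower tail, and the other bins are the blocks. In a block with $\nu$ rows, assign the row with the $i$th smallest $\sigma$ to *ramp* $\lceil Ji/\nu\rceil$. Every ramp meets every block. List the rows as follows, and assign $a_1,\dots,a_m$ along the list:

1. the upper tail, in decreasing order of $g$;
2. ramps $1,\dots,J$, each running through the blocks from lowest to highest, and by increasing $\sigma$ within a block;
3. the lower tail, in decreasing order of $g$.

Fix $J$, and let $m,K\to\infty$ with $j/N\to\tau<1/2$. The empirical law of $(\Phi(g_i),\ \text{position of row }i/m)$ converges to that of $(U,U_*)$, where
$$U_*=\begin{cases}\tau+\big((1-2\tau)(S-1)+U-\tau\big)/J,&\tau<U<1-\tau,\\1-U,&\text{otherwise.}\end{cases}$$
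Here $U$ and $S$ are independent and uniform on $(0,1)$ and $\{1,\dots,J\}$. The variable $U_*$ is also uniform. Second moments converge as well, so
$$\rho\to I(J,\tau):=\mathbb E\,\Phi^{-1}(U)\Phi^{-1}(U_*).$$
The function $I$ is continuous in $\tau$. We have $I(J,0)>0$, because $U_*$ then increases in $U$ for each $S$. For fixed $\tau>0$,
$$\lim_{J\to\infty}I(J,\tau)=-\mathbb E[\Phi^{-1}(U)^2;\ U\notin(\tau,1-\tau)]<0.$$

Within a block, the normalized rank of $\sigma_i$ differs from $\Phi(\sigma_i)$ by at most $CK^{-1/2}$ in mean, and different blocks are independent. So if $j\le\tau_1N$, the average of $|\text{position of row }i/m-\Phi(\sigma_i)|$ is at most $C(\tau_1+1/J+K^{-1/2})$ with probability $1-o(1)$. If this bound is small enough, (S1) and uniform integrability of the squared coordinates give (c).

Choose $\tau_1<\eta/3$ small and then $J$ large, so that this applies for large $K$ and $I(J,\tau_1)<0$. Then choose $\tau_2\in(0,\tau_1)$ with $I(J,\tau_2)>0$. For $\lfloor\tau_2N\rfloor\le j\le\lfloor\tau_1N\rfloor$ the blocks lie in a fixed compact interval, which gives (b).

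Along the list, $v$ rises only between rows in equal or adjacent blocks. Each rise is thus at most $C_1Km^{-3/2}$, with $C_1$ depending only on $\tau_2$. By (S2), for a suitable $c_1$, the vector $A/2-\rho v$ is ordered like $A$ whenever $0\le\rho\le2c_1/K$.

It remains to tune $j$. For large $K_0$, we have $\rho>2c_1/K$ at one end of its range and $\rho<0$ at the other. Increasing $j$ by one relocates at most $4K$ rows in the list. Each relocation changes $A$ by at most $4a_m$ in $\ell_1$ norm, so $\rho$ changes by $O(\log^3m/m)$. Changing $\sigma$ only permutes rows within blocks, which changes $\rho$ by $O(K/m)$. Both amounts are $o(1/K)$. Hence some $j$ gives (a) for all $\sigma$, and we take the least such $j$. ∎

Split the row indices into two halves. Within each block, pair off the rows of each half in index order. Call a pair $\{i,i'\}$ *active* if $\sqrt m|A_i-A_{i'}|\ge1/2$. Let $\mathcal G$ be the set of $\omega=(g,\sigma)$ such that

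- $g\in\mathcal E$, $\|A-B\|\le\eta$ and $\max_i|B_i|\le\log m/\sqrt m$;
- each half has at least $m/20$ active pairs.

Let $P$ be the standard Gaussian law of $\omega$, and put $\mu=P(\cdot\mid g\in\mathcal E)$. Each half has at least $m/5$ pairs, and each pair independently has $|\sigma_i-\sigma_{i'}|\ge1$ with probability above $0.47$. When $\|A-B\|\le\eta$, at most $25\eta^2m$ rows have $\sqrt m|A_i-B_i|>1/5$. Hence $\mu(\mathcal G)\to1$.

Exchanging $\sigma_i$ and $\sigma_{i'}$ in a pair preserves $\mathcal G$. Under $\mu$, the vector $A$ is uniform on $\mathcal A$. Put
$$F=\mathbf 1_{\mathcal G}/\mathbb P(\mathcal E),\qquad u=(A-\rho v)/\sqrt{1-\rho^2},\qquad b_0=m^{-4}.$$

Suppose that $\omega\in\mathcal G$, $v\in M$ and $\|P_Mu\|\le2b_0$. Then $P_LA$ is within $2b_0$ of $A/2+(A/2-\rho v)$, so by (S2) it is strictly ordered like $A$. Proposition 1 gives
$$\Delta\ge\|P_MA\|^2\ge\rho^2\ge c_1^2/K^2.\tag{4}$$
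If $r=1$, realize $M$ as the span of $v$. Since $P(\mathcal G)\to1$, this finishes that case. From now on $r\ge2$.

#### Step 3: The two moments

Let $\varphi$ be the $\mathcal N(0,(b_0^2/n)I_{r-1})$ density, set to zero outside radius $2b_0$. Given $M$, draw $\omega$ as under $P$, except that $v$ is uniform on the unit sphere of $M$. Note that $P_Mu$ lies in the $(r-1)$-dimensional space $M\cap v^\perp$. Define
$$Z=\mathbb E[F(\omega)\varphi(P_Mu)\mid M]/\zeta_0,\qquad\zeta_0=\gamma_{k+1}\cdots\gamma_{n-1}.$$
Then $Z>0$ implies (4).

Unconditionally $\omega\sim P$. Given $\omega$, the vector $P_Mu$ has density $\zeta_0(1-\|x\|^2)^{(k-2)/2}$ in a random orthonormal basis of $M\cap v^\perp$. So $\mathbb EZ\to1$. Since $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, it suffices to prove that $\limsup\mathbb EZ^2\le1+\varepsilon/2$.

Take two copies $\omega,\omega'$ that are independent given $M$, and set
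$$q=\langle v,v'\rangle,\quad s=\sqrt{1-q^2},\quad h=\frac{v'-qv}s,\quad h'=\frac{v-qv'}s,$$
$$p=\langle u,u'\rangle,\quad d=\min_\pm\|u\pm u'\|,\quad X=\sqrt n\langle A,h\rangle,\quad X'=\sqrt n\langle A',h'\rangle.$$
By (1), their joint law is $P_*=R(q)\,P\otimes P$, where $R(q)=(\gamma_r/\gamma_n)s^{-k}$. Define the finite measures
$$Q=FF'P_*\quad\text{and}\quad Q_0=R(q)\,\mu\otimes\mu,$$
so that $Q\le Q_0$. Square brackets denote integrals. Let $\chi_b(x)=b^{-1}e^{-x^2/(2b^2)}$ and $\chi=\chi_{b_0}$. We claim that
$$\mathbb EZ^2\le(1+o(1))\sqrt{k/n}\;Q[\chi(X)\chi(X')\Psi],\tag{5}$$
where $\Psi$ vanishes unless $|\langle u,h\rangle|,|\langle u',h'\rangle|\le2b_0$, and
$$\Psi\le\Big(\frac C{\max\{d,b_0\}}\Big)^{r-2},\qquad\Psi\le(1+o(1))(1-p^2)^{-r/2}\ \text{ if }d\ge\delta.\tag{6}$$

To see this, condition on $\omega,\omega'$. Then $M=\operatorname{span}(v,v')\oplus M_0$, where $M_0$ is a uniform $(r-2)$-dimensional subspace of an $(n-2)$-dimensional space. We have $\|P_Mu\|^2=\langle u,h\rangle^2+\|P_{M_0}u\|^2$ and $|X|\le\sqrt n|\langle u,h\rangle|$, and likewise for the second copy. The components along $h$ and $h'$ therefore contribute a factor of at most $\frac n{2\pi}\chi(X)\chi(X')$.

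The $(r-2)\times2$ corner $Y$ of a uniform orthogonal matrix of order $n-2$ has density $\zeta_1\det(I-Y^\top Y)^{(k-3)/2}$ (Eaton, 1989, Ch. 7), where
$$\zeta_1=(\gamma_{k+1}\cdots\gamma_{n-2})(\gamma_k\cdots\gamma_{n-3}).$$
So the remaining Gaussian factors have mean at most $\zeta_1(\det\Sigma)^{-(r-2)/2}$. Here $\Sigma$ is the Gram matrix of $u-\langle u,h\rangle h$ and $u'-\langle u',h'\rangle h'$. Bounding one Gaussian factor by its maximum gives the alternative bound $\zeta_1(C/b_0)^{r-2}$.

Finally, on the support, $\sqrt{\det\Sigma}\ge\sqrt{1-p^2}-4b_0\ge d/\sqrt2-4b_0$. Also $\zeta_1/\zeta_0^2=\gamma_k/(\gamma_{n-2}\gamma_{n-1}^2)$. This proves (5) and (6).

#### Step 4: Conditioning on $\mathcal E$ barely changes the overlaps

**Lemma 7.** *(a) For $0\le\kappa\le1/8$, $Q_0[s^{-\kappa r}]\le1+C\kappa+o(1)$.*

*(b) $Q(\sqrt n|\langle A-B,h\rangle|>\sqrt\eta)\le5\eta+o(1)$.*

*Proof.* We have $P_*[s^{-\kappa r}]=\gamma_r/\gamma_{(1-\kappa)r}$. This is convex in $\kappa$, equal to 1 at $\kappa=0$, and bounded at $\kappa=1/8$ uniformly in $r\ge2$. So it is at most $1+C\kappa$. Under $P_*$, given $\omega$, the vector $h$ is uniform on the unit sphere of $H\cap v^\perp$. If $r\le m^{0.99}$, both claims now follow from $\mathbb P(\mathcal E)\to1$ and Chebyshev's inequality.

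Let $r>m^{0.99}$ and $\theta=m^{-1/50}$. By (1) and Lemma 5,
$$Q_0[s^{-r/8};\,s\le\theta]\le9m^{r/200}m^{-r/100}\to0.$$

Now work under $\mu\otimes\mu$. Take an independent Gaussian sample conditioned to be typical, rearrange it in the order of $g'$, and center and normalize it to get $\tilde v$. Then $\tilde v$ has density at most $1+o(1)$ relative to the uniform law. The vector $w=v'-\tilde v$ is exchangeable, and $\|w\|\le m^{-1/5}$ by (3). Both are independent of $\omega$.

Put $\tilde q=\langle v,\tilde v\rangle$, $\tilde s=\sqrt{1-\tilde q^2}$ and $\psi(x)=-\log(1-x^2)\ge x^2$. On $\{s>\theta\}$ we have $\tilde s/s\to1$ and
$$\psi(q)-\psi(\tilde q)\le C\theta^{-2}\big(|\tilde q|+|\langle v,w\rangle|\big)|\langle v,w\rangle|\le\theta\psi(\tilde q)+Cm^{0.1}\langle v,w\rangle^2.$$
By (2), $\langle v,w\rangle$ is sub-Gaussian with variance proxy $O(m^{-1.4}\log^2m)$. Hence $\mathbb E\exp(Cm^{1.12}\langle v,w\rangle^2)\to1$. Hölder's inequality with exponents $1+\theta$ and $1+1/\theta$ now gives, for any event $E$,
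$$Q_0[s^{-\kappa r};E]\le(1+o(1))\frac{\gamma_r}{\gamma_n}\,\mathbb E[\tilde s^{-k'};\,E,\,s>\theta]^{1/(1+\theta)}+o(1),\tag{7}$$
where $k'=(1+\theta)^2(k+\kappa r)$. Since $\theta m=o(r)$, we have $n-k'=(1-\kappa+o(1))r$. Also $\mathbb E\tilde s^{-k'}\le(1+o(1))\gamma_n/\gamma_{n-k'}$. This proves (a).

For (b), take $\kappa=0$, and let $D$ be the projection of $A-B$ onto $v^\perp$. On $\mathcal G$ it has norm at most $\eta$ and entries $O(\log m/\sqrt m)$. We have $\langle A-B,h\rangle=\langle D,v'\rangle/s$. So on $\{s>\theta\}$ the event in (b) forces
$$\sqrt n|\langle D,\tilde v\rangle|>\sqrt\eta\,\tilde s/2\qquad\text{or}\qquad\sqrt n|\langle D,w\rangle|>m^{-1/40}.$$
For uniform $\tilde v$, the first event has probability at most $5\eta$ given $\omega$ and $\tilde q$. It contributes at most $5\eta+o(1)$ to (7). By (2), the second has probability at most $\exp(-m^{0.3})$. Hölder's inequality with the same exponents shows that it contributes $o(1)$. ∎

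#### Step 5: Removing the singular factors

Put $p_0=\langle B,B'\rangle$ and $p_1=\langle A,A'\rangle-p_0$. The next lemma uses the characteristic function method familiar from Littlewood–Offord theory.

**Lemma 8.** *Let $f\ge0$ satisfy $(P\otimes P)[f(q)]=O(1)$, and put $\nu=f(q)FF'\,P\otimes P$. Let $Y\in\{p_0,p_1\}$ and $0\le\lambda=O(m)$, and fix $b\in(0,1]$. Then*
$$\nu\big[\chi(X)\chi(X')e^{\lambda Y^2/2};\,|Y|\le m^{-2/5}\big]\le(1+o(1))\,\nu\big[(\chi_b(X)\chi_b(X')+Cb^2)e^{\lambda Y^2/2}\big]+o(1).$$

*Proof.* We first show that, for $|\beta|\le m^{2/3}$ and all real $t,t'$,
$$\big|\nu[e^{\beta Y+\mathrm itX+\mathrm it'X'}]\big|\le e^{-c\min(t^2,m)-c\min(t'^2,m)}\,\nu[e^{\beta Y}]+e^{-m}.\tag{8}$$

Use the pairs of $\omega$ in the first half and the pairs of $\omega'$ in the second half. Condition on everything except the order of the two labels in each of these pairs. The orders are independent fair coins, and they do not affect $f(q)FF'$. The pairs are disjoint, so $X$, $X'$ and $Y$ are affine in the coins.

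One coin changes $Y$ by $O(\log^2m/m)$. After tilting by $e^{\beta Y}$, the coins therefore remain independent, with biases in $[1/3,2/3]$. A first-half pair $\{i,i'\}$ contributes to the characteristic function a factor of modulus at most $\exp(-c\sin^2(\xi y))$, where
$$y=\sqrt n(h_i-h_{i'}),\qquad\xi=|t|\,|A_i-A_{i'}|/2.$$
For an active pair, $\xi\ge|t|/(4\sqrt m)$.

Consider the first $N_0=\lceil m/20\rceil$ active pairs of this half. Their variables $y$ satisfy $\sum y^2\le2n$, so fewer than $N_0/4$ of them have $|y|>13$. Under $P\otimes P$, given $\omega$ and $q$, the vector $h$ is uniform on the unit sphere of $H\cap v^\perp$. By Lemma 6(b), the projections onto $v^\perp$ of any $j$ of the vectors $e_i-e_{i'}$ have Gram determinant $2^j(1-o(1))$. So any $j$ of the variables $y$ have joint density at most 1.

The set $\{|y|\le13:\ |\sin(\xi y)|<\vartheta\min(\xi,1)\}$ has length at most $C\vartheta$. For a small constant $\vartheta$, the probability that at least $N_0/2$ of the variables lie in their respective sets is at most $2^{N_0}(C\vartheta)^{N_0/2}\le e^{-2m}$. Outside this event, the first-half factors multiply to at most $e^{-c\min(t^2,m)}$. The same holds for the second half and $t'$. Since $FF'e^{\beta Y}\le e^{m/2}$, this proves (8).

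Next, $\chi_b(x)=(2\pi)^{-1/2}\int e^{\mathrm itx-b^2t^2/2}dt$. The Fourier multipliers of $\chi(X)\chi(X')$ and $\chi_b(X)\chi_b(X')$ differ by at most $b^2(t^2+t'^2)e^{-b_0^2(t^2+t'^2)/2}$. Integrating (8) against this bound gives
$$\nu[\chi(X)\chi(X')e^{\beta Y}]\le\nu[(\chi_b(X)\chi_b(X')+Cb^2)e^{\beta Y}]+e^{-m/2}.$$
Integrate this over $\beta\sim\mathcal N(0,\lambda)$ on the set $|\beta|\le m^{2/3}$. The integral of $e^{\beta Y}$ is always at most $e^{\lambda Y^2/2}$, and it is $(1-o(1))e^{\lambda Y^2/2}$ when $|Y|\le m^{-2/5}$. ∎

#### Step 6: Evaluating the second moment

We split the integral in (5) into three regions. Throughout, $\chi(X)\chi(X')\le m^8$.

**Region I: $d<\delta$.** We show that for any prescribed $\vartheta=\vartheta(\alpha)>0$, the parameters can be chosen so that
$$Q(d\le\xi)\le\vartheta^m\xi^{r-2}\qquad(b_0\le\xi\le\delta).\tag{9}$$
By (6) and a dyadic sum over $\xi$, the region then contributes $o(1)$.

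Suppose that $\|u-u'\|\le\xi$. The other sign is handled by negating $A',u',v'$, since $-\mathcal A=\mathcal A$. By Lemma 6(a), $u-A/2$ is ordered like $A$, so $\langle A-A',u-A/2\rangle\ge0$. Adding the symmetric inequality gives $\langle A-A',u-u'\rangle\ge\|A-A'\|^2/2$. Since $\rho v=A-\langle A,u\rangle u$, we obtain
$$\|A-A'\|\le2\xi,\qquad\|\rho v-\rho'v'\|\le6\xi,\qquad s\le6K\xi/c_1.$$

By (S2), the rank vectors of $A$ and $A'$ are then within $C\xi m^{3/2}$ of each other. Counting integer points in this ball and dividing by $m!$ shows the following: for $\xi\ge1/m$, at most a fraction $(C\xi)^m$ of $\mathcal A$ lies within $2\xi$ of $\pm A$.

*Case $\xi\ge1/m$.* Split at $s=\Lambda\xi$. On $\{s>\Lambda\xi\}$ we have $R(q)\le(\Lambda\xi)^{-k}$, so this part has measure at most
$$(\Lambda\xi)^{-k}(C\xi)^m\le(C\Lambda^{-\alpha})^m\xi^{r-2}.$$
On $\{s\le\Lambda\xi\}$ we use that $B'$ lies within $3\delta$ of $\pm A$. Under $P_*$, the vector $B'$ is uniform and independent of $(\omega,g')$. By (1) and $FF'\le e^m$, this part has measure at most $e^m(\Lambda\xi)^{r-1}(3\delta)^{n-1}$. Taking $\Lambda$ large and then $\delta$ small gives (9).

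*Case $\xi<1/m$.* At most $C^m$ elements of $\mathcal A$ lie within $2/m$ of $\pm A$. Given $(\omega,g')$, the law of $A'$ is invariant under permutations within blocks. Each block has at least $K/2$ rows, so each value of $A'$ has probability at most $(K/6)^{-(1-\eta)m}$. For $\eta\le\alpha/2$,
$$Q(d\le\xi)\le e^m(6K\xi/c_1)^{r-1}C^m(K/6)^{-(1-\eta)m}\le(CK^{-\alpha/2}/c_1)^m\xi^{r-2}.$$
Taking $K_0$ large gives (9).

For the other two regions, put $t_*=\max\{|p_0|,|q|,n^{-1/2}\}$. Where $\Psi\ne0$,
$$\langle A,A'\rangle=\sqrt{(1-\rho^2)(1-\rho'^2)}\,p+\rho\rho'q+O(b_0).$$
For large $K_0$, this yields
$$|p-p_0-p_1|\le\kappa_0(|p_1|+t_*).\tag{10}$$

**Region II: $d\ge\delta$ and $|p_1|>\kappa_0t_*$.** We have
$$p_1=\langle A,A'-B'\rangle+\langle A-B,B'\rangle,$$
so $|p_1|\le2\eta$. Let $\nu=FF'P\otimes P\le\mu\otimes\mu$. Under $\mu\otimes\mu$, the first term given $\omega'\in\mathcal G$ is sub-Gaussian with variance proxy $C\eta^2/m$, by (2). So is the second term given $\omega\in\mathcal G$, by (1). For small $\eta$, Cauchy–Schwarz gives
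$$\nu[\exp(2mp_1^2/\eta)]\le C.\tag{11}$$

In this region (10) gives $|p|,|q|\le4|p_1|/\kappa_0\le1/2$, and also $mp_1^2\ge\kappa_0^2$. Hence, for $\eta$ small in terms of $\kappa_0$,
$$R(q)\Psi\le C\exp(Cmp_1^2/\kappa_0^2)\le\eta\exp(mp_1^2/\eta).$$
By (11), the part with $|p_1|>m^{-2/5}$ contributes at most $Cm^8e^{-m^{1/5}}$. By Lemma 8 with $f=1$ and $b=1$, the rest contributes at most $C\eta+o(1)$.

**Region III: $d\ge\delta$ and $|p_1|\le\kappa_0t_*$.** Here $|p|\le1-\delta^2/2$, and $|p-p_0|\le3\kappa_0t_*$ by (10). For $\kappa_0$ small in terms of $\delta$ and $\kappa$, the mean value theorem gives
$$\psi(p)\le\psi(p_0)+\kappa t_*^2\le(1+\kappa)\psi(p_0)+\kappa\psi(q)+\kappa/n.$$
With $\lambda=(1+\kappa)r$, it follows that
$$\Psi\le(1+o(1))\,e^\kappa(1-p_0^2)^{-\lambda/2}s^{-\kappa r}.$$

Take $\kappa\le\alpha/10$, so that $(1+\alpha/4)\lambda\le(1-\alpha/2)n$. Under $Q_0$, given $g,g'$, the vectors $B,B'$ are independent and uniform. By (1) and Lemma 7(a), the part with $|p_0|>m^{-2/5}$ contributes $o(1)$. On the rest, $(1-p_0^2)^{-\lambda/2}=(1+o(1))e^{\lambda p_0^2/2}$. Lemma 8 with $f(q)=R(q)s^{-\kappa r}$ then bounds the region by
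$$(1+o(1))\,e^\kappa\,Q[(\chi_b(X)\chi_b(X')+Cb^2)W]+o(1),\qquad W=e^{\lambda p_0^2/2}s^{-\kappa r}.$$

Again by (1) and Lemma 7(a), $Q_0[W^{1+\alpha/4}]\le C$. The function $\chi_b$ is bounded and Lipschitz. Lemma 7(b) and Hölder's inequality therefore let us replace $X,X'$ by
$$\tilde X=\sqrt n\langle B,h\rangle,\qquad\tilde X'=\sqrt n\langle B',h'\rangle,$$
at a cost of $Cb^{-3}\eta^c+o(1)$. We then enlarge $Q$ to $Q_0$.

Given $g,g'$, the triple $(\tilde X,\tilde X',\sqrt n\,p_0)$ converges to three independent standard normals, uniformly in $h,h'$. This follows by conditioning on $B$, because $\langle B,h'\rangle\to0$ in probability. The mean of $\chi_b$ at a standard normal is at most 1, and $e^{\lambda p_0^2/2}$ is uniformly integrable. Using Lemma 7(a) once more, the region contributes at most
$$(1+C\kappa+Cb^2)(1-\lambda/n)^{-1/2}+Cb^{-3}\eta^c+o(1).$$

Finally, $\sqrt{k/n}\,(1-\lambda/n)^{-1/2}=\sqrt{k/(k-\kappa r)}\le1+C\kappa$. Adding the three regions in (5) gives
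$$\limsup\mathbb EZ^2\le1+C(b^2+\kappa+\eta+b^{-3}\eta^c)\le1+\varepsilon/2.$$
So (4) holds with probability at least $1-\varepsilon$ for large $m$. Since $K\le2K_0\ell$, the theorem follows. ∎

### A.4 Proof of Corollary 4

For any nonconstant $y\in\mathbb R^m$,
$$1-T(y)\le\operatorname{dist}(y/\sqrt m,\mathcal A)^2,\tag{12}$$
because $1-T(y)$ is the squared distance from the maximizing $A$ to the line through the centered sample.

(a) By passing to subsequences, it suffices to treat three cases.

- If $(m-k)_+\log m=o(m)$, apply Proposition 1(b) or Theorem 2.
- If $k=o(m)$, the empirical law of $V\theta$ tends to $\mathcal N(0,1)$ in Kolmogorov distance, uniformly over unit $\theta$, by the Vapnik–Chervonenkis theorem. Its second moment tends uniformly to 1, since all singular values of $V$ are $(1+o(1))\sqrt m$. So it converges uniformly in the $L_2$-Wasserstein distance, and (S1) and (12) give $\Delta\to0$.
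- If $k\ge\alpha m$ and $(m-k)\log m\ge\alpha m$, then $\ell$ is bounded and Theorem 3 shows that $\Delta\not\to0$.

(b) Under the null hypothesis, the distance in (12) is an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector. By (3) and (S1), its median is $O(m^{-1/5})=o(1/\ell)$. Gaussian concentration gives $\mathbb P(1-T\ge c/\ell^2)\le\exp(-cm/(8\ell^2))$ for large $m$. ∎

## B Regularity of the Standard Scores

**Shapiro–Francia and Blom.** Let $x_i$ be either the mean of the $i$th normal order statistic or Blom's score $\Phi^{-1}((i-3/8)/(m+1/4))$, and let $a=x/\|x\|$.

Both choices satisfy $(i-1)/m\le\Phi(x_i)\le i/m$, as does $z_i$. For the means, this is Jensen's inequality for the convex functions $1/\Phi$ and $1/(1-\Phi)$. Also $|x_1|=x_m=O(\sqrt{\log m})$. Hence $|x_i|\le C(1+|z_i|)$ and $\|x-z\|=O(\sqrt{\log m})$. Since $\|z\|^2=m+O(\log m)$, (S1) follows.

For Blom's scores, (S2) follows from the mean value theorem. For the means, let $\phi=\Phi'$ and $U\sim\mathrm{Beta}(i+1,m-i+1)$. Then
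$$x_{i+1}-x_i=\binom mi\int\Phi^i(1-\Phi)^{m-i}=\frac1{m+1}\,\mathbb E\frac1{\phi(\Phi^{-1}(U))}.$$
Since $cU(1-U)\le\phi(\Phi^{-1}(U))\le1$, this lies between $1/(m+1)$ and $Cm/(i(m-i))$. This gives (S2).

**Royston.** Royston's formula, which we use for all large $m$, starts from the normalized Blom scores. It adds $(0.221157+o(1))m^{-1/2}$ to the largest and $(0.042981+o(1))m^{-1/2}$ to the second largest, with the opposite changes at the lower end. It then rescales the other scores to restore unit norm. The rescaling factor is $1+O(\sqrt{\log m}/m)$, so (S1) and (S2) are preserved.
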